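# Sharp calibration exponents for thermal energies under loss with unknown principal modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubr showed that calibrating a scalar loss with $M$ photons adds order $n^2/M$ to the relative risk of a degree-$n$ thermal energy, uniformly in the number of modes. We determine how far this rate extends to an unknown positive transmission matrix with principal transmissivities in $[l,h]\subset(0,1)$. The source covariance lies between $aI$ and $bI$, where $b\ge 2ah/l$. Calibration consists of $M$ passes of at most one photon each, with arbitrary lossless quantum processing between passes. We isolate the calibration cost by supplying the output covariance. For the degree-$n$ energy of one source mode, the dimension-free rate $n^2/M$ holds if and only if
$$\frac{1+l}{\sqrt l}-\frac{1+h}{\sqrt h}<4.$$
In general the critical number of passes is $n^{\nu+o(1)}$, where $\nu=\max\{2,1/(1-\omega)\}$ and $\omega$ is the harmonic measure of the slit $[\sqrt l,\sqrt h]$ seen from the center of the unit disc. This exponent can be arbitrarily large. At each fixed degree, the worst polynomial has risk $M^{-2/\nu+o(1)}$. The lower bounds allow adaptive and entangled probes. For the one-mode energy we also treat finitely many source copies. They contribute the usual additive term when they are at least as numerous as the modes, but no finite pair of budgets gives small risk in all dimensions.

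**Keywords.** Quantum estimation; thermal Gaussian states; mode-dependent loss; minimax risk; harmonic measure.
**MSC 2020.** 62C20, 81P50, 30C85.

## 1 Introduction

A multimode channel usually attenuates some modes more than others, and the experimenter may not know which. Recovering a source energy then requires inverting an unknown matrix. The matrix can be probed only with photons that it may absorb.

Schubr [12] solved the problem when all modes share one transmissivity $\eta\in[l,h]$. With $N$ source copies and $M$ single-photon trials, the relative minimax risk for degree-$n$ energies has order $\min(1,n^2/N+n^2/M)$, uniformly in dimension. We keep the interval $[l,h]$ and replace the amplitude $\sqrt\eta$ by a positive matrix $T$ with spectrum in $J=[\sqrt l,\sqrt h]$. We allow every adaptive use of $M$ one-photon passes. We also impose a fixed, sufficiently high ceiling on the source covariance, since without a ceiling no estimator improves on zero.

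Suppose first that the output covariance is known. We prove that the risk for the degree-$n$ energy of one mode, maximized over dimension, has order
$$\min\bigl(1,\;n^2M^{-\min\{1,\,2(1-\omega)\}+o(1)}\bigr).$$
Here $\omega$ is the probability that planar Brownian motion from the origin meets $J$ before the unit circle. The scalar rate survives, with no extra factor, exactly when $\omega<1/2$. This holds for every $h<1$ when $l\ge17-12\sqrt2\simeq0.0294$. It fails for $[l,h]=[0.01,0.04]$, although $T$ then has condition number at most two.

For $n=1$ and a scalar output covariance, the task is to estimate $\|T^{-1}e_1\|^2$. The result then says that root mean squared error $\varepsilon$, uniformly in dimension, costs $\varepsilon^{-\nu+o(1)}$ queries to a matrix available only as a lossy channel.

The estimator recirculates a photon through polynomial filters that are nearly dark on $J$. It divides each product of filters equally between two interferometer arms, which reduces the shot noise. For the lower bound we hide a chain of modes in a random subspace. In large dimension, a procedure can send essentially no more photons into a hidden mode than it has received from that mode. The flux therefore decays along the chain. We build the chain from a conformal map so that the flux decays as fast as possible relative to the effect of distant modes on the target.

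**Relation to previous work.** The target, the relative loss and the two-point inequality (7) come from [12]. Nair [10] obtained the Fisher information limits for several transmissivities in known modes. The overlap argument in Lemma 4.1 follows Massar, Mitchison and Pironio [7].

A classical antecedent of our transition is lossy population recovery. Following Moitra and Saks [8], Polyanskiy, Suresh and Wu [11] used complex analysis to locate a change from parametric to slower rates. Their observations are independent, whereas our lower bound must control coherent feedback.

Given reversible unitary access to a well-conditioned matrix, its inverse can be applied at a cost polylogarithmic in the precision [2]. Montanaro and Shao [9] give query lower bounds for matrix functions with reversible oracles. Tang and Wright [13] show that removing inverse queries can raise an estimation cost from $\varepsilon^{-1}$ to $\varepsilon^{-2}$. Here the environment is lost as well, and the sharp exponent can exceed two. I know of no earlier determination of this exponent or its threshold.

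Several tools are borrowed. The filters use linear combinations of operations [3], and the benefit of dark outputs is familiar from optical superresolution [14]. Lemma 4.2 is in the spirit of oracle no-cloning [1] and compressed oracles [15]. The exponential weights are of Combes–Thomas type [4]. Section 5.2 simulates a projection from copies of a state as in [6].

Sections 3 and 4 prove the calibration bounds. Section 5 treats finite source budgets, Section 6 evaluates the threshold, and Section 7 shows that parallel probes do not suffice.

## 2 Experiment and principal results

Let $\rho_B$ denote the centered gauge-invariant thermal state on $d$ modes with occupation covariance $B$. For a nonzero symmetric tensor $c$ and $f(z)=\langle c,z^{\otimes n}\rangle$, the source energy is
$$F_f(A)=\mathbb E|f(Z)|^2=n!\,\langle c,A^{\otimes n}c\rangle,\qquad Z\sim\mathrm{CN}(0,A).$$
The *one-mode energy* has $f=z_1^n$ and equals $n!A_{11}^n$. It is the least favorable polynomial in the critical law of [12].

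Fix $0<l<h<1$, $a>0$ and a finite $b\ge2ah/l$. The unknown Hermitian matrices $A,T$ and the output covariance $B$ satisfy
$$aI\preceq A\preceq bI,\qquad \sqrt l\,I\preceq T\preceq\sqrt h\,I,\qquad B=TAT. \tag{1}$$

A *pass* acts on the space $\mathbb C|\varnothing\rangle\oplus\mathbb C^d$ of at most one photon. It applies the isometry
$$V|\varnothing\rangle=|\varnothing\rangle\otimes|0\rangle,\qquad Vx=Tx\otimes|0\rangle+|\varnothing\rangle\otimes Sx, \tag{2}$$
and discards the second factor. Here $S^*S=I-T^2$, and the range of $S$ is orthogonal to $|0\rangle$. The resulting channel does not depend on the choice of $S$.

A procedure receives $\rho_B^{\otimes N}$ and has unlimited quantum memory. It makes at most $M$ passes, interleaved with arbitrary quantum operations, and returns a real decision $Y$. We write $N=\infty$ when $B$ itself is supplied. Put
$$R_{N,M}(f)=\inf_{\text{procedures}}\ \sup_{A,T}\ \mathbb E\Bigl(\frac{Y}{F_f(A)}-1\Bigr)^2 .$$
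Let $R^d_{N,M,n}$ be this risk for $z_1^n$ in dimension $d$. The dimension-free calibration risks are
$$R_{M,n}=\sup_d R^d_{\infty,M,n},\qquad \overline R_{M,n}=\sup_d\ \sup_{\deg f=n}R_{\infty,M}(f).$$

Let $\mathbb D$ be the unit disc and $\omega\in(0,1)$ the harmonic measure of $J$ at $0$ in $\mathbb D\setminus J$. Define
$$\nu=\max\Bigl\{2,\frac1{1-\omega}\Bigr\},\qquad \Delta=\frac{1+l}{\sqrt l}-\frac{1+h}{\sqrt h}. \tag{3}$$
Proposition 6.1 shows that $\omega<1/2$ if and only if $\Delta<4$. Call $\theta$ *admissible* if $0<\theta\le1$ and $\theta<2(1-\omega)$. The admissible values have supremum $2/\nu$, and they include $1$ exactly when $\Delta<4$. Positive constants may depend on $a,b,l,h$ and on $\theta$, but never on $d$.

**Theorem 2.1** (Sharp calibration exponent)**.** *For every admissible $\theta$ and all positive integers $n,M$,*
$$c\min\Bigl(1,\frac{n^2}{M}+\frac{n^2(\log M)^{2\omega}}{M^{2(1-\omega)}}\Bigr)\le R_{M,n}\le C\min\Bigl(1,\frac{n^2}{M^\theta}\Bigr). \tag{4}$$
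*The lower bound holds for $R^d_{N,M,n}$ whenever $d\ge M^6$, for every $N\le\infty$. Moreover:*

*(i) A bound $R_{M,n}\le Cn^2/M$ for all $n,M$ holds if and only if $\Delta<4$.*

*(ii) Let $n\to\infty$ and $\log M/\log n\to\mu$. Then $R_{M,n}\to0$ if $\mu>\nu$, and $R_{M,n}\to1$ if $\mu<\nu$.*

**Theorem 2.2** (All polynomials of fixed degree)**.** *For each fixed $n$, $\overline R_{M,n}=M^{-2/\nu+o(1)}$ as $M\to\infty$. This risk is $O(1/M)$ if and only if $\Delta<4$.*

**Theorem 2.3** (Finite source budgets)**.** *Let $n,N,M$ be positive integers. If $d\le N$ and $\theta$ is admissible, then*
$$R^d_{N,M,n}\le C\min\Bigl(1,\frac{n^2}{N}+\frac{n^2}{M^\theta}\Bigr). \tag{5}$$
*If $d\ge2000NM^2$, then*
$$R^d_{N,M,n}\ge\frac12\tanh^2\Bigl[\frac n2\log\Bigl(1+\frac{(\sqrt h-\sqrt l)^2}{2(l+h)}\Bigr)\Bigr]. \tag{6}$$

Our lower bounds use [12, (23)]. Suppose that the target equals $F_i$ throughout the support of prior $i\in\{0,1\}$. If a procedure's two averaged decision laws have total variation distance $\mathrm{TV}$, its maximum risk is at least
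$$\tanh^2\Bigl(\frac12\log\frac{F_1}{F_0}\Bigr)(1-\mathrm{TV}). \tag{7}$$
Indeed, with weights $F_i/(F_0+F_1)$, the weighted loss of any decision is at least the first factor. Integrating against the minimum of the two laws gives (7).

The ceiling in (1) is unnecessary for scalar loss. Here some ceiling is required.

**Proposition 2.4** (Unbounded sources)**.** *If $b=\infty$ and $d\ge2$, then $R^d_{N,M,n}=1$ for all $n\ge1$, all $N\le\infty$ and all finite $M$.*

*Proof.* Take $t$ in the interior of $J$, and put
$$T_0=tI,\qquad T_1=tI+\delta(e_1e_2^*+e_2e_1^*),\qquad B=ah(I+Le_2e_2^*).$$
For small $\delta>0$ and all $L>0$, both sources $T_i^{-1}BT_i^{-1}$ are feasible. The source data coincide, so $\mathrm{TV}\to0$ as $\delta\to0$, uniformly in $L$ and in the procedure. The vector $T_1^{-1}e_1$ has a nonzero second coordinate, while $T_0^{-1}e_1$ does not. For fixed $\delta$, the target ratio therefore diverges as $L\to\infty$. Inequality (7) gives the lower bound one, which the zero decision attains. □

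## 3 A balanced filter estimator and its moments

### 3.1 Polynomials that are small on the spectrum

Choose a conformal map $\tau$ from an annulus $1<|w|<r_1$ onto $\mathbb D\setminus J$, with the inner circle corresponding to $J$. The image is symmetric under conjugation. After a rotation we may therefore assume that $\tau(\bar w)=\overline{\tau(w)}$ and that $\tau(r_0)=0$ for some $r_0\in(1,r_1)$. Conformal invariance of harmonic measure gives
$$r_0=r_1^{\,1-\omega}. \tag{8}$$
Schwarz reflection in the unit circle extends $\tau$ to $1/r_1<|w|<r_1$, with $\tau(1/w)=\tau(w)$. The extension is a proper map of degree two onto $\mathbb D$, with fibers $\{w,1/w\}$. It maps the unit circle onto $J$. Its only zeros are the simple zeros $r_0$ and $1/r_0$.

Write $\|p\|_1$ for the sum of the absolute coefficients of a polynomial.

**Lemma 3.1** (Dark filter)**.** *For each $\omega'\in(\omega,1)$ there are a real polynomial $p$ and $\zeta\in(0,1)$ such that*
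$$\|p\|_1\le1,\qquad \max_J|p|\le\zeta,\qquad p(0)\ge\zeta^{\omega'}.$$

*Proof.* The formula $\phi_j(\tau(w))=w^j+w^{-j}$ defines a holomorphic function on $\mathbb D$ with real Taylor coefficients. It is bounded by $2$ on $J$ and satisfies $\phi_j(0)\ge r_0^j$. It is bounded by $2r_1^j$ on $\mathbb D$, and hence so are its Taylor coefficients.

Fix an integer $K_0$ with $r_1h^{K_0/2}<1$. Truncation at degree $K_0j$ changes $\phi_j$ by $o(1)$ on $J$ as $j\to\infty$. Divide the truncation by $L_j=2(K_0j+1)r_1^j$, and set $\zeta=3/L_j$. The first two requirements hold for large $j$. So does the third, because (8) gives $\log(r_0^j/L_j)/\log\zeta\to\omega$. □

### 3.2 The interferometric statistic

Say that a contraction $X$ is *realized* by an operation on a control qubit and a stored photon if a flagged successful outcome has the single Kraus operator
$$|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes X.$$
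One pass realizes $T$: send the photon conditionally on the control, return the output to storage, and check that a photon is present. A known contraction is realized without passes by a unitary dilation. Products are realized by composition, and tensor products by using several stored photons.

A real polynomial $p(T)$ with $\|p\|_1\le1$ is realized with $\deg p$ passes. Prepare an auxiliary register with amplitudes $\sqrt{|p_i|}$, putting any remaining weight on an extra state. When the control is one, apply $\operatorname{sgn}(p_i)T^i$ in branch $i$ and zero in the extra branch. Then project the register onto its initial state.

Suppose that $X$ and $X'$ are realized and $c$ is a unit input. Prepare the control in $|+\rangle$, apply one operator in each branch, and measure the control in the basis $|\pm\rangle$. Record $Q=\pm1$ on success and $Q=0$ otherwise. The successful unnormalized state is $(|0\rangle Xc+|1\rangle X'c)/\sqrt2$, so
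$$\mathbb EQ=\operatorname{Re}\langle Xc,X'c\rangle,\qquad \mathbb EQ^2=\tfrac12\bigl(\|Xc\|^2+\|X'c\|^2\bigr). \tag{9}$$

**Lemma 3.2** (Uniform calibration moments)**.** *Fix $n$, $b_*>0$ and an admissible $\theta$. There are $C,M_0$, depending only on these and on $l,h$, with the following property. Let $M\ge M_0$ and $\sqrt M\le M'\le M$. For every known unit $c\in(\mathbb C^d)^{\otimes n}$ and every known Hermitian $B$ with $\|B\|\le b_*$, some statistic $Z$ uses at most $M'$ passes and satisfies*
$$\bigl|\mathbb EZ-\langle c,(T^{-1}BT^{-1})^{\otimes n}c\rangle\bigr|\le CM^{-\theta/2},\qquad \operatorname{Var}Z\le C\frac{M^{1-\theta}}{M'} \tag{10}$$
*for all $T$ in (1).*

*Proof.* Choose $\omega'>\omega$ with $\theta<2(1-\omega')$, and take $p,\zeta$ from Lemma 3.1. Put $p_0=p(0)$ and $v(t)=(p_0-p(t))/t$. Then $\|v\|_1\le1$ and $1/t=v(t)/(p_0-p(t))$ on $J$. Since $\zeta<p_0$, geometric expansion gives
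$$T^{-1}BT^{-1}=b_*\sum_{j,k\ge0}p_0^{-j-k-2}\,p(T)^jGp(T)^k,\qquad G=v(T)\frac B{b_*}v(T). \tag{11}$$
Each factor in the word $p(T)^jGp(T)^k$ is a realized Hermitian contraction. Cut the word after $\lfloor(j+k)/2\rfloor$ factors $p(T)$. This writes it as $X^*X'$, where $X$ and $X'$ are both realized and both have norm at most $\zeta^{(j+k-1)/2}$.

Expand the $n$th tensor power of (11). Its terms are indexed by $2n$ nonnegative integers. Call their sum $m$ the depth; there are at most $(m+1)^{2n-1}$ terms of depth $m$. Each has coefficient at most $C\zeta^{-\omega'm}$ and two arms of norm at most $\zeta^{(m-n)/2}$.

Multiplying the statistic (9) by the coefficient gives an unbiased estimate of the real part of that term. One trial uses at most $C(m+1)$ passes. Its mean has modulus at most $C\zeta^{(1-\omega')m}$, and its second moment is at most $C\zeta^{(1-2\omega')m}$.

Retain the depths $m\le K=\lceil\log M/\log(1/\zeta)\rceil$. For each retained term, average $\lfloor c_0M'(m+1)^{-2n-2}\rfloor$ independent trials. A small fixed $c_0$ keeps the total number of passes below $M'$. Every trial count is positive for large $M$. Let $Z$ be the sum of the averages.

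The bias is at most $CK^{2n-1}M^{-(1-\omega')}=O(M^{-\theta/2})$, and
$$\operatorname{Var}Z\le\frac C{M'}\sum_{m\le K}(m+1)^{4n+1}\zeta^{(1-2\omega')m}.$$
The sum is bounded if $\omega'<1/2$. Otherwise it is $O(K^{4n+2}M^{2\omega'-1})=O(M^{1-\theta})$. □

Take $M'=M$, $b_*=b$ and $Y=n!Z$. Since $F_f(A)\ge n!a^n$ for unit $c$, we obtain $\overline R_{M,n}\le C_nM^{-\theta}$. This is the upper bound needed for Theorem 2.2.

### 3.3 Growing degree

If $U_1,\dots,U_n$ are independent with common mean $1+\beta$ and variance $\kappa$, then
$$\mathbb E\Bigl(\prod_iU_i-1\Bigr)^2\le(n^2\beta^2+n\kappa)\,e^{2n|\beta|+n\kappa}. \tag{12}$$
This follows by applying the mean value theorem to the bias $(1+\beta)^n-1$ and to the variance $((1+\beta)^2+\kappa)^n-(1+\beta)^{2n}$.

For the upper bound in (4), the zero decision handles $M<M_0$ and $n^2>M^\theta$. In the remaining case $M'=M/n\ge\sqrt M$. Use the degree-one case of Lemma 3.2 with $c=e_1$ to obtain $n$ independent estimates $Z_i$ of $A_{11}$, and set
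$$Y=n!\prod_{i=1}^nZ_i. \tag{13}$$
For $U_i=Z_i/A_{11}$ we have $|\beta|\le CM^{-\theta/2}$ and $\kappa\le CnM^{-\theta}$, with $C$ independent of $n$. Inequality (12) gives the upper bound in (4).

## 4 A hidden chain gives the matching lower bound

Throughout this section $B=sI$ with $s=ah$. For every $T$ in (1), the source $A=sT^{-2}$ is feasible, and the source data carry no information about $T$.

Purify the source copies and the procedure, retaining the environments of the passes. The operations between passes become isometries independent of $T$. Write $\Psi_t$ for the joint state entering pass $t$, and $\Psi$ for the final state. Let $\sigma_t$ be the one-photon block of the reduced input to pass $t$.

### 4.1 Distinguishability and photon flux

For two pass isometries $V_0,V_1$, telescoping gives
$$1-\langle\Psi^0,\Psi^1\rangle=\sum_{t=1}^M\langle\Psi^0_t,(I-V_0^*V_1)\Psi^1_t\rangle. \tag{14}$$
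The decision laws satisfy $\mathrm{TV}^2\le\|\Psi^0-\Psi^1\|^2\le2|1-\langle\Psi^0,\Psi^1\rangle|$.

First take $T_i=(\cos\phi_i)I$ and $S_i=(\sin\phi_i)I$, with $|\phi_1-\phi_0|=\delta$. Then $\|I-V_0^*V_1\|\le\delta^2/2$. For all sufficiently small $\delta$ and every $d$, inequality (7) yields
$$R^d_{N,M,n}\ge\tanh^2(cn\delta)\,(1-\delta\sqrt M). \tag{15}$$
The choice $\delta=c/\sqrt M$ gives the term $n^2/M$ in (4).

For the other term, let $\Lambda$ be a finite set of integers containing $0$, and write $\delta_j$ for the standard basis of $\mathbb C^\Lambda$. Let $H$ be Hermitian on $\mathbb C^\Lambda$ with spectrum in $J$. Let $W:\mathbb C^\Lambda\to\mathbb C^d$ have column $w_0=e_1$, with its other columns $w_j$ forming a Haar random orthonormal frame in $e_1^\perp$. Set
$$T=WHW^*+\sqrt h\,(I-WW^*),\qquad S=S_HW^*\oplus\sqrt{1-h}\,(I-WW^*), \tag{16}$$
where $S_H$ is any square matrix with $S_H^*S_H=I-H^2$. Under this prior, $A_{11}=s\|H^{-1}\delta_0\|^2$ is constant. Define the incident flux matrix
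$$\Sigma=\mathbb E\sum_{t=1}^MW^*\sigma_tW.$$
It is positive semidefinite, has trace at most $M$, and does not depend on the choice of $S_H$.

**Lemma 4.1** (Flux controls distinguishability)**.** *If $H_0$ and $H_1$ agree on the kernel of an orthogonal projection $\Pi$, their averaged decision laws satisfy*
$$\mathrm{TV}^2\le2\operatorname{Tr}\Pi(\Sigma^0+\Sigma^1).$$

*Proof.* For $x\in\ker\Pi$, the norm of $(I-H_i^2)^{1/2}x$ does not depend on $i$. Multiplying one square root by a unitary, we can arrange that $S_{H_0}=S_{H_1}$ on $\ker\Pi$.

Use the same $W$ in both priors, and put $\Pi'=W\Pi W^*$. The isometries $V_0,V_1$ agree on the vacuum and on $\ker\Pi'$. Hence $I-V_0^*V_1=\Pi'(I-V_0^*V_1)\Pi'$. The $t$th term of (14) therefore has modulus at most
$$2\|\Pi'\Psi_t^0\|\,\|\Pi'\Psi_t^1\|\le\operatorname{Tr}\Pi'(\sigma^0_t+\sigma^1_t).$$
Sum over $t$ and average over $W$, using convexity of $\mathrm{TV}^2$. □

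### 4.2 A balance law for hidden modes

The entry $\Sigma_{jj}$ is the mean number of photons sent into mode $w_j$. The entry $(H\Sigma H)_{jj}$ is the mean number received in that mode.

**Lemma 4.2** (Photon balance)**.** *Put $D=d-|\Lambda|+1$. For every procedure and every $j\in\Lambda\setminus\{0\}$,*
$$\Sigma_{jj}\le(H\Sigma H)_{jj}+\frac{4M^3}{D}. \tag{17}$$

*Proof.* Condition on all columns except $u=w_j$. Then $u$ is uniform on the unit sphere of a $D$-dimensional space, with coordinates $u_1,\dots,u_D$. Regard states as vector-valued $L^2$ functions of $u$. Let $\mathcal H$ be the closed span of the polynomials in these coordinates, without conjugates.

We first show that, for $\psi=(\psi_x)_{x\le D}$ with components in $\mathcal H$,
$$\operatorname{dist}\Bigl(\sum_x\bar u_x\psi_x,\ \mathcal H\Bigr)\le D^{-1/2}\|\psi\|. \tag{18}$$
Different homogeneous degrees have different frequencies under $u\mapsto e^{i\phi}u$, so we may assume that $\psi$ has degree $q$. The case $q=0$ follows from $\mathbb Eu_x\bar u_y=\delta_{xy}/D$.

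For $q\ge1$, use the Fischer norm $\|\cdot\|_F$. In this norm the monomials $u^\alpha$ are orthogonal with squared norm $\alpha!$, and $\partial_x$ is adjoint to multiplication by $u_x$. In degree $q$, the sphere norm is $\|\cdot\|^2=\|\cdot\|_F^2/(D)^{\overline q}$, where $(D)^{\overline q}=D(D+1)\cdots(D+q-1)$. With $\varphi=\sum_x\partial_x\psi_x$, we obtain
$$\Bigl\|\sum_x\bar u_x\psi_x\Bigr\|^2=\sum_{x,y}\langle u_y\psi_x,u_x\psi_y\rangle=\frac{\|\psi\|_F^2+\|\varphi\|_F^2}{(D)^{\overline{q+1}}}.$$
Testing against polynomials of degree $q-1$ shows that the projection onto $\mathcal H$ is $\varphi/(D+q-1)$. Its squared norm is at least $\|\varphi\|_F^2/(D)^{\overline{q+1}}$. The squared distance is thus at most $\|\psi\|^2/(D+q)$, which proves (18).

Next we show that the final state is close to $\mathcal H$. Let $V_{\rm bg}$ be the isometry (2) for $T=\sqrt h\,I$ and $S=0\oplus\sqrt{1-h}\,I$. By (16),
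$$V=V_{\rm bg}+\sum_{i\in\Lambda}K_iw_i^*,\qquad K_i=(V-V_{\rm bg})w_i,$$
and
$$Vw_i=WH\delta_i\otimes|0\rangle+|\varnothing\rangle\otimes(S_H\delta_i\oplus0).$$
Each $K_i$ is therefore affine in $u$, contains no conjugate of $u$, and has norm at most two. Every term of $V$ except $K_ju^*$ preserves $\mathcal H$. By (18), that term maps a unit vector of $\mathcal H$ to within $2/\sqrt D$ of $\mathcal H$.

Since $V$ is an isometry, one pass increases the distance of the state from $\mathcal H$ by at most $2/\sqrt D$. The intervening operations do not increase it, and the initial state is constant. Hence $\operatorname{dist}(\Psi,\mathcal H)\le2M/\sqrt D$.

Finally let $\mathcal L\Psi(u)=-i\,\partial_\phi\Psi(e^{i\phi}u)|_{\phi=0}$. The isometry $V$ has frequencies in $\{-1,0,1\}$, so $\Psi$ has frequencies in $[-M,M]$. Its negative-frequency part is orthogonal to $\mathcal H$ and thus has squared norm at most $4M^2/D$. Consequently
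$$\mathbb E\langle\Psi,\mathcal L\Psi\rangle\ge-4M^3/D.$$
On the other hand, (16) gives $V(e^{i\phi}u)=(e^{i\phi uu^*}\otimes I)V(u)e^{-i\phi uu^*}$. Thus $V^*(\mathcal LV)=Tuu^*T-uu^*$, and the product rule yields
$$\langle\Psi,\mathcal L\Psi\rangle=\sum_t\operatorname{Tr}\sigma_t(Tuu^*T-uu^*).$$
Since $Tu=WH\delta_j$, averaging over all columns gives $(H\Sigma H)_{jj}-\Sigma_{jj}$. This proves (17). □

### 4.3 Two chains and their target separation

Write $\tau(w)=\sum_{j\in\mathbb Z}\tau_jw^j$. The coefficients are real and even in $j$. The operator $\mathcal T=(\tau_{i-j})$ on $\ell^2(\mathbb Z)$ is unitarily equivalent to multiplication by $\tau$ on the unit circle, so its spectrum is $J$.

For a large integer $k$, take $\Lambda=\{-3k,\dots,3k\}$ and let $H_0$ be the compression of $\mathcal T$ to $\Lambda$. Put
$$H_1=\tfrac12(H_0+\Theta H_0\Theta),\qquad \Theta=I-2\delta_k\delta_k^*.$$
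Thus $H_1$ disconnects site $k$ from the other sites. Both matrices have spectrum in $J$.

Let $g_j$ and $\tilde g_j$ be the Fourier coefficients of $1/\tau$ and $1/\tau^2$ on the unit circle. They are real and even, and $g_0>0$. In $1\le|w|<r_1$, the only singularity of these functions is a pole at $r_0$, of order one and two respectively. Subtracting principal parts gives nonzero constants $\alpha,\tilde\alpha$ with
$$g_j\sim\alpha r_0^{-j},\qquad \tilde g_j\sim\tilde\alpha\, j\,r_0^{-j}\qquad(j\to+\infty).$$

Set $x_0=\mathcal T^{-1}\delta_0$ and $x_1=x_0-(g_k/g_0)\mathcal T^{-1}\delta_k$. The vector $x_1$ vanishes at site $k$, and $\mathcal Tx_1$ agrees with $\delta_0$ away from that site. Both vectors have norm $O(r_0^{-3k})$ outside $\Lambda$. Their restrictions to $\Lambda$ therefore solve $H_ix=\delta_0$ with residual $O(r_0^{-3k})$. Since $\|H_i^{-1}\|\le l^{-1/2}$,
$$\|H_i^{-1}\delta_0\|^2=\|x_i\|^2+O(r_0^{-3k}).$$
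Also
$$\|x_1\|^2-\|x_0\|^2=-\frac{2g_k\tilde g_k}{g_0}+\frac{g_k^2\,\tilde g_0}{g_0^2}\sim-\frac{2\alpha\tilde\alpha}{g_0}\,k\,r_0^{-2k}.$$
Both numbers $\|H_i^{-1}\delta_0\|^2$ lie in $[1/h,1/l]$. For large $k$, the two targets consequently satisfy
$$|\log(F_1/F_0)|\ge c\,n\,k\,r_0^{-2k}. \tag{19}$$

### 4.4 Decay of the flux

Put $\lambda=r_1e^{-1/k}$ and $P=\operatorname{diag}(\lambda^{2j})_{j\in\Lambda}$. The matrix $P^{1/2}H_0P^{-1/2}$ is a compression of the convolution operator with symbol $\tau(\lambda w)$. The three-circles theorem gives
$$\max_{|w|=\lambda}|\tau(w)|^2\le h^{1/(k\log r_1)}\le1-c/k.$$
Since $\Theta$ commutes with $P$, the same norm bound applies to $P^{1/2}H_1P^{-1/2}$. Hence
$$H_iPH_i\preceq(1-c/k)P,\qquad i=0,1. \tag{20}$$

Assume that
$$d\ge6k+4M^2(6k+1)r_1^{6k}. \tag{21}$$
Multiply (17) by $\lambda^{2j}$ and sum over $j\ne0$. By (21), the error terms total at most $M$. Using $\Sigma^i_{00}\le M$ and (20), we get
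$$\operatorname{Tr}P\Sigma^i\le2M+(1-c/k)\operatorname{Tr}P\Sigma^i,\qquad\text{so}\qquad \operatorname{Tr}P\Sigma^i\le CkM.$$

Let $y=H_0\delta_k-\tau_0\delta_k$. Then $y\perp\delta_k$ and $H_0-H_1=y\delta_k^*+\delta_ky^*$. As $k\to\infty$, $\|y\|^2$ tends to $\sum_{j\ne0}\tau_j^2>0$. From $\delta_k\delta_k^*\preceq\lambda^{-2k}P$ and (20),
$$yy^*\preceq2H_0\delta_k\delta_k^*H_0+2\delta_k\delta_k^*\preceq4\lambda^{-2k}P.$$
The projection $\Pi$ onto the span of $\delta_k$ and $y$ therefore satisfies $\Pi\preceq Cr_1^{-2k}P$. Lemma 4.1 gives $\mathrm{TV}^2\le CkMr_1^{-2k}$. Combining this with (7) and (19), we obtain
$$R^d_{N,M,n}\ge\tanh^2\bigl(cnkr_0^{-2k}\bigr)\,\bigl(1-C\sqrt{kM}\,r_1^{-k}\bigr) \tag{22}$$
for all large $k$ and all $d$ satisfying (21).

For large $M$, choose the least $k$ with $r_1^{2k}\ge C'M\log M$, where $C'$ is a sufficiently large constant. The last factor in (22) is then at least $1/2$. The right side of (21) is $O(M^5\log^4M)$, so $d\ge M^6$ suffices. By (8),
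$$kr_0^{-2k}\asymp(\log M)^\omega M^{-(1-\omega)}.$$
Together with (15), which also covers bounded $M$, this proves the lower bound in (4).

If $\omega\ge1/2$, that bound gives $MR_{M,n}\to\infty$ for each fixed $n$, including at the boundary $\omega=1/2$. With Proposition 6.1, this proves assertion (i). Since $\overline R_{M,n}\ge R_{M,n}$, it also completes Theorem 2.2.

For assertion (ii), the upper bound in (4) treats $\mu>\nu$. If $\mu<2$, use (15) with $\delta=(n\sqrt M)^{-1/2}$. If $\mu<1/(1-\omega)$, choose $\mu'$ strictly between these two numbers and use (22) with $r_1^{2k}\asymp n^{\mu'}$. In each case both factors tend to one. Theorem 2.1 follows.

## 5 Finite source budgets

### 5.1 At least as many copies as modes

For (5), the zero decision allows us to assume that $M\ge M_0$, $n^2\le M^\theta$ and $n^2\le c_0N$, where $c_0$ is a small constant.

Heterodyne the source copies to obtain independent $\xi_r\sim\mathrm{CN}(0,B+I)$, and put $\widehat B=N^{-1}\sum_r\xi_r\xi_r^*-I$. A real standard Gaussian $d\times N$ matrix has norm greater than $\sqrt N+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [5, Theorem II.13]. Applying this to real and imaginary parts, with $d\le N$, shows that
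$$\|\widehat B\|\le b_*:=18(b+1)$$
except with probability $2e^{-N/2}$. Return zero on the exceptional event. Otherwise use (13) with $\widehat B$ in place of $B$.

Let $x=T^{-1}e_1$ and $\chi=x^*\widehat Bx/A_{11}-1$. Then
$$\chi=\Bigl(1+\frac{\|x\|^2}{A_{11}}\Bigr)\Bigl(\frac{\Gamma_N}{N}-1\Bigr),$$
where $\Gamma_N$ is gamma distributed with shape $N$ and unit scale. The first factor is at most $1+1/(la)$. Hence $\mathbb E\chi^4\le C/N^2$. The bound $\mathbb Ee^{t(\Gamma_N/N-1)}\le e^{t^2/N}$ for $|t|\le N/2$ also gives $\mathbb Ee^{4n|\chi|}\le C$.

Conditionally on a nonexceptional $\widehat B$, (10) and (12) bound the risk by
$$C\bigl(n^2\chi^2+n^2M^{-\theta}\bigr)e^{2n|\chi|}.$$
Cauchy–Schwarz now proves (5).

### 5.2 A risk floor in large dimension

Let $u$ be a uniform unit vector in $e_1^\perp$, and put $\psi=(e_1+u)/\sqrt2$. Both priors use
$$T=\sqrt l\,\psi\psi^*+\sqrt h\,(I-\psi\psi^*).$$
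Their output covariances are $B_0=sI$ and $B_1=s(I+uu^*)$, with $s=ah$. The sources are feasible because $b\ge2ah/l$. Since
$$T^{-1}e_1=\tfrac12(l^{-1/2}+h^{-1/2})e_1+\tfrac12(l^{-1/2}-h^{-1/2})u,$$
the two values of $A_{11}$ have ratio $1+(\sqrt h-\sqrt l)^2/[2(l+h)]$. By (7), it remains to show that $\mathrm{TV}\le1/2$.

We first replace the passes by $\ell=256M^2-1$ copies of $\psi$. On the one-photon space,
$$V=V_l\,\psi\psi^*+V_h(I-\psi\psi^*),$$
where $V_\eta$ is the scalar pass of transmissivity $\eta$. Replace $\psi\psi^*$ by the projection onto the symmetric subspace of the photon and the $\ell$ copies. The result is still an isometry, because $V_l^*V_h$ is scalar on the one-photon space.

The symmetric projection fixes $\psi^{\otimes(\ell+1)}$. For $x\perp\psi$, it maps $x\otimes\psi^{\otimes\ell}$ to a vector of norm $\|x\|/\sqrt{\ell+1}$. The true passes leave the copies unchanged, so telescoping bounds the total replacement error by $2M/\sqrt{\ell+1}=1/8$ under each prior.

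Averaging over the phase of $u$ leaves $B_i$ unchanged. It turns $\psi^{\otimes\ell}$ into a binomial mixture of fixed isometric images of $u^{\otimes j}$, $0\le j\le\ell$. It therefore suffices to prove $\|\Omega_1-\Omega_0\|_1\le1/2$ for each such $j$, where
$$\Omega_i=\mathbb E\bigl[(uu^*)^{\otimes j}\otimes\rho_{B_i}^{\otimes N}\bigr].$$

With $\Gamma$ denoting second quantization, we have $\rho_B=\det(I+B)^{-1}\Gamma(B(I+B)^{-1})$ and $\operatorname{Tr}\Gamma(K)=\det(I-K)^{-1}$ for $\|K\|<1$. Let $B=s(I+uu^*)$ and $B'=s(I+u'u'^*)$. Because $4s(1+s)<(1+2s)^2$, the trace formula applies and gives
$$\operatorname{Tr}\rho_{sI}^{-1}\rho_B\rho_{B'}=\det\Bigl[\frac{(I+B)(I+B')}{1+s}-\frac{BB'}s\Bigr]^{-1}=\Bigl(1-\frac s{1+s}X\Bigr)^{-1},$$
where $X=|\langle u,u'\rangle|^2$. For independent $u,u'$, the variable $X$ has law $\mathrm{Beta}(1,d-2)$.

The operator $\mathbb E(uu^*)^{\otimes j}$ is $\mathbb EX^j$ times the symmetric projection. The states $\Omega_0$ and $\Omega_1$ commute, so Cauchy–Schwarz on the support of $\Omega_0$ yields
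$$1+\|\Omega_1-\Omega_0\|_1^2\le\operatorname{Tr}\Omega_0^{-1}\Omega_1^2\le\frac{\mathbb E[X^j(1-X)^{-N}]}{\mathbb EX^j}=\prod_{i=0}^j\frac{d-2+i}{d-2-N+i}.$$
The product is at most $\exp\{256NM^2/(d-2-N)\}$, which is below $5/4$ when $d\ge2000NM^2$. Thus $\mathrm{TV}\le1/8+1/8+1/4$. This proves (6) and completes Theorem 2.3.

## 6 The threshold and worked comparisons

**Proposition 6.1** (Explicit threshold)**.** *The numbers $\omega-\tfrac12$ and $\Delta-4$ have the same sign. For fixed $l$,*
$$\lim_{h\uparrow1}\nu=\max\Bigl\{2,\frac{\pi}{4\arctan(l^{1/4})}\Bigr\}. \tag{23}$$

*Proof.* The map $t\mapsto(t+1/t)/2$ sends $0$ to infinity and maps $\mathbb D\setminus J$ conformally onto the complement of
$$[-1,1]\ \cup\ \Bigl[\frac{1+h}{2\sqrt h},\frac{1+l}{2\sqrt l}\Bigr].$$
Thus $\omega$ is the harmonic measure at infinity of the second interval, whose length is $\Delta/2$. When $\Delta=4$, a reflection exchanges the two intervals, so $\omega=1/2$. By the maximum principle, $\omega$ increases strictly with the right endpoint of the second interval. This proves the first assertion.

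As $h\uparrow1$, the gap between the intervals closes. Filling the gap changes their harmonic measures by at most the harmonic measure of the gap in the filled interval, which tends to zero. The arcsine law for a single interval gives
$$1-\omega\longrightarrow\frac2\pi\arcsin\frac{2l^{1/4}}{1+\sqrt l}=\frac4\pi\arctan(l^{1/4}).\qquad\square$$

Since $(1+h)/\sqrt h>2$, every $l\ge17-12\sqrt2$ gives $\Delta<4$. The dimension-free calibration rate therefore survives whenever no principal mode can lose more than about $15.3$ dB. This includes the example $l=4/5$ of [12].

For $l=0.01$, the choice $h=0.02$ gives $\Delta\simeq2.89$ and retains the scalar rate. The choice $h=0.04$ gives $\Delta=4.9$ and loses it. For any fixed ratio $h/l>1$, we have $\Delta\to\infty$ as $l\to0$, so good conditioning alone does not preserve the rate.

At $l=10^{-2},10^{-3},10^{-4}$, the limit (23) is approximately $2.56$, $4.46$ and $7.88$. For scalar loss, the critical exponent is two in all three cases.

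Three points remain undetermined. We have not identified the subpolynomial factor when $\Delta\ge4$. The constants in Theorem 2.2 depend on the degree, so the growing-degree law is proved only for the one-mode energy. Theorem 2.3 does not locate the dimension between $N$ and $2000NM^2$ at which the source copies cease to suffice.

## 7 Calibration by parallel probes

The trials of [12] pass each photon through the channel once. More generally, call a procedure *parallel* if all $M$ inputs are prepared before any pass is made. The inputs may be entangled with each other and with a memory.

**Theorem 7.1** (Parallel calibration)**.** *There is $c_{l,h}>0$ such that, for all $n$, all finite $M$ and all $N\le\infty$, the minimax risk of parallel procedures for $z_1^n$ in dimension $d\ge2$ is at least*
$$\tanh^2(c_{l,h}n)\Bigl(1-2\sqrt{M/(d-1)}\Bigr).$$

*Proof.* Put $t=(\sqrt l+\sqrt h)/2$ and $\delta=(\sqrt h-\sqrt l)/4$. Use $B=sI$ and the prior (16) with
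$$H_i=\begin{pmatrix}t&\delta\\ \delta&t_i\end{pmatrix},\qquad t_0=t,\quad t_1=t+\delta.$$
Both spectra lie in $J$. The values
$$\|H_i^{-1}\delta_0\|^2=\frac{1+\delta^2/t_i^2}{(t-\delta^2/t_i)^2}$$
are distinct, because this expression decreases strictly in $t_i$. The matrices agree on $\delta_0$, so Lemma 4.1 applies with $\Pi=\delta_1\delta_1^*$.

In a parallel procedure, the reduced input to each pass is independent of $W$. Hence $\Sigma^i_{11}\le M/(d-1)$ and $\mathrm{TV}^2\le4M/(d-1)$. Inequality (7) gives the claim. □

Thus parallel calibration has a positive dimension-free risk floor even when $\Delta<4$. Sequential use of the channel is necessary for the rates in Theorem 2.1.
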